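# A Square-Root Law for Facility Location Games with Scaling Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the facility location model of He, Lam and Li, an agent pays their distance to the facility times a factor $q(y)$ that depends on the facility's position $y$. The median approximates the optimal total cost within $r_q=\max q/\min q$, but it can be manipulated even when $r_q$ is arbitrarily close to $1$. We determine the order of the best guarantee that is compatible with strategyproofness. For randomized mechanisms that are strategyproof in expectation, the optimal ratio is $1+\Theta(\sqrt{r^2-1})$ in the worst case over the number of agents and over continuous scaling functions with $r_q\le r$. A small variation $\eta$ in the scaling factor can therefore force a loss of order $\sqrt\eta$, and the guarantee $r_q$ is in general unattainable. The lower bound applies to mechanisms that know $q$. The upper bound comes from a lottery over order statistics that uses only $r$. Its ratio is at most $2r/(2-\sqrt{1-1/r})$, which for large populations is exactly optimal among mechanisms that know only $r$ and select a reported location.

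## 1 Introduction

The median mechanism is the basic positive result of mechanism design without money. When agents on an interval pay their distance to a facility, the median of the reports minimizes the total cost, and nobody gains by lying [15, 17]. In applications, however, some sites serve the agents better than others. He, Lam and Li [10] model this with a continuous *scaling function* $q$, so that an agent at $x$ pays $q(y)|y-x|$ for a facility at $y$.

Their aim is to approximate the optimal cost with strategyproof mechanisms. They show that the median has total cost ratio $r_q=\max q/\min q$, and that it is strategyproof under a slope condition on $q$ that keeps preferences single-peaked. For general $q$, their strategyproof guarantee is the ratio $(n-1)r_q$ of a dictator. Choosing the dictator at random gives at most $2r_q$, but this loses a factor of almost $2$ even when $q$ is constant [1].

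Very little scaling is needed to break the median. Let $q$ equal $1.01$ on $[0,0.4975]$ and $1$ on $[0.5,1]$, and let it be linear in between. At the profile $(0,\,0.4975,\,0.5)$, the median costs the first agent $0.502475$. By reporting $0.5$, this agent moves the facility further away and pays only $0.5$.

One might expect a perturbation of size $\eta$ to be repairable at a loss of order $\eta$. We prove that the right order is $\sqrt\eta$. In the example, our mechanism is strategyproof and has ratio below $1.063$ for any number of agents.

**Contributions.** Throughout, mechanisms may be randomized, strategyproofness is in expectation, and the objective is total cost.

- We give a strategyproof mechanism with ratio at most $2r_q/(2-\sqrt{1-1/r_q})$, for every continuous $q$ and every number of agents $n$. The same construction handles agents with different, private scaling functions.
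- We prove a lower bound of $1+\Omega(\min\{n\eta,\sqrt\eta\})$ against all strategyproof mechanisms, for small $\eta$ and all $n$ above a constant. It holds for a scaling function with three line segments and $r_q=1+\eta$. More generally, a perturbation of any fixed bounded, non-constant shape works once it is narrow enough relative to its height.
- We deduce that the optimal ratio, in the worst case over $n$ and over $q$ with $r_q\le r$, is $1+\Theta(\sqrt{r^2-1})$ for all $r\ge1$.
- For large populations and mechanisms that know only $r$, we determine the optimal ratio within an additive $1$. We determine it exactly when the facility must also be placed at a reported location.

| Setting ($r_q\le r$) | Lower bound | Upper bound |
|---|---|---|
| $q$ known, worst-case $n$ (Thm. 5) | $\max\{r,\ 1+\kappa\sqrt{r-1}\}$ | $\frac{2r}{2-\sqrt{1-1/r}}$ |
| $q$ known, $n\ge n_0$, $r=1+\eta\le2$ (Thm. 5) | $1+\kappa\min\{n\eta,\sqrt\eta\}$ | $1+3\min\{n\eta,\sqrt\eta\}$ |
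| Only $r$ known, $n\to\infty$ (Thm. 6) | $\frac{2r}{2-\sqrt{(r-1)/(r+1)}}$ | $\frac{2r}{2-\sqrt{1-1/r}}$ |
| Only $r$ known, facility at a report, $n\to\infty$ (Thm. 6) | $\frac{2r}{2-\sqrt{1-1/r}}$ | $\frac{2r}{2-\sqrt{1-1/r}}$ |

*Table 1. Total cost ratios of strategyproof mechanisms. Here $\kappa>0$ and $n_0$ are absolute constants.*

## 2 Related Work

The closest work is that of He et al. [10], whose model we use. Their lower bounds concern deterministic phantom mechanisms. Ours do not assume determinism, continuity or anonymity. Ma et al. [13] study an additive analogue in which agents pay a location-dependent entrance fee. They obtain the deterministic ratio $3-4/(r_e+1)$, where $r_e$ is the ratio between the largest and smallest fees, so their loss is linear in $r_e-1$. Both papers belong to the program of Procaccia and Tennenholtz [17]. Within this program, randomization has also been applied to double-peaked preferences [8] and to Euclidean spaces [3].

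Strategyproof rules for single-peaked preferences are characterized in [15, 4, 5], and their randomized counterparts in [7]. For unrestricted preferences over at least three alternatives, strategyproofness and unanimity leave only random dictatorships [9, 11]. Chatterji et al. [6] show that, on path-connected ordinal domains, single-peakedness is necessary for a well-behaved random rule that compromises between the voters. Our question is quantitative: how much efficiency is lost when single-peakedness fails slightly?

The ingredients of our mechanism are percentile rules [18] and the uniform lottery over order statistics [1, 2]. The idea of mixing a rule on which each agent has little influence with a rule that strictly rewards truthfulness appears in Nissim et al. [16]. See also the hybrid mechanisms of Mennle and Seuken [14]. The error in [16] is additive and vanishes as the population grows. We need multiplicative guarantees, and we show that the resulting loss persists in large populations.

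## 3 Model

There are $n$ agents with private locations $\mathbf x=(x_1,\dots,x_n)$ in $X=[0,1]$. A scaling function is a continuous map $q:X\to\mathbb R_{>0}$, and $r_q=\max q/\min q$. An agent at $x$ has cost $c_x(y)=q(y)|y-x|$ for a facility at $y$. We write

$$S(y,\mathbf x)=\sum_i|y-x_i|,\qquad S^*(\mathbf x)=\min_yS(y,\mathbf x),\qquad TC(y,\mathbf x)=q(y)S(y,\mathbf x).$$

A *mechanism* $f$ assigns to each reported profile a Borel probability distribution on $X$, and $f(\mathbf x)$ denotes a random location with this distribution. The mechanism may depend on $q$ and $n$ in any way.

**Definition 1 (Strategyproofness).** A mechanism is *strategyproof* for $q$ if, for all $i$, $\mathbf x$ and $x_i'$,

$$\mathbb E\,c_{x_i}(f(\mathbf x))\le\mathbb E\,c_{x_i}(f(x_i',\mathbf x_{-i})).$$

**Definition 2 (Approximation Ratios).** A mechanism has *total cost ratio* at most $\alpha$ if $\mathbb E\,TC(f(\mathbf x),\mathbf x)\le\alpha\min_yTC(y,\mathbf x)$ for all $\mathbf x$. It has *distance ratio* at most $\alpha$ if $\mathbb E\,S(f(\mathbf x),\mathbf x)\le\alpha S^*(\mathbf x)$ for all $\mathbf x$.

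Each of these ratios is at most $r_q$ times the other. Let $A_n(q)$ be the infimum of the total cost ratios of $n$-agent mechanisms that are strategyproof for $q$. We study

$$R_n(r)=\sup_{q:\,r_q\le r}A_n(q)\qquad\text{and}\qquad R(r)=\sup_nR_n(r).$$

The following observation is due to Lu et al. [12].

**Lemma 1.** *Under a strategyproof mechanism, agents who share a location cannot lower their expected cost by jointly misreporting.*

*Proof.* Change their reports one at a time. Each step is a unilateral deviation by an agent at the shared location, so no step lowers the expected cost at that location. ∎

## 4 Achieving Strategyproofness Without Single-Peaked Preferences

We first measure how far a cost function is from being single-peaked.

**Definition 3.** Let $\sigma\ge1$. A function $c:X\to\mathbb R_{\ge0}$ is *$\sigma$-single-peaked at $x$* if $c(x)=0$ and $c(y)\le\sigma c(y')$ whenever $y$ lies between $x$ and $y'$. We let $\sigma_q$ be the least $\sigma\ge1$ such that every $c_x$ is $\sigma$-single-peaked at $x$.

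Clearly $\sigma_q\le r_q$. If $\sigma_q=1$, all preferences are weakly single-peaked and the median is strategyproof.

A *rank mechanism* with weights $p_1,\dots,p_n$ selects the $j$th smallest report with probability $p_j$. We call the weights *unimodal* if they are first nondecreasing and then nonincreasing.

**Lemma 2.** *Suppose the weights of a rank mechanism are unimodal and $\min_jp_j\ge(1-1/\sigma)\max_jp_j$. Then an agent whose cost is $\sigma$-single-peaked at their location cannot gain by misreporting.*

*Proof.* Sort the reports as $x_1\le\dots\le x_n$. Let the agent have true location $x_k$ and cost function $c$. By symmetry, consider a misreport $x'<x_k$. For some $l\le k$, the new sorted list is

$$x_1,\dots,x_{l-1},\ x',\ x_l,\dots,x_{k-1},\ x_{k+1},\dots,x_n.$$

Since $c(x_k)=0$, the agent's expected cost changes by

$$\Delta=p_l\,c(x')+\sum_{j=l}^{k-1}(p_{j+1}-p_j)\,c(x_j).$$

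Choose $m\in\{l,\dots,k\}$ with $p_l\le\dots\le p_m\ge\dots\ge p_k$. If $m=k$, every term is nonnegative.

Otherwise let $C=\max_{m\le j<k}c(x_j)$. The points $x',x_l,\dots,x_{m-1}$ lie weakly to the left of the point attaining $C$, so each has cost at least $C/\sigma$. Their coefficients are nonnegative and sum to $p_m$. The remaining coefficients are nonpositive and sum to $p_k-p_m$. Hence

$$\Delta\ge p_m\frac C\sigma-(p_m-p_k)C=C\Big(p_k-\big(1-\tfrac1\sigma\big)p_m\Big)\ge0.\qquad∎$$

The lemma requires the extreme ranks to have weight proportional to the largest weight. Weight on the extreme ranks is costly, so it pays to lower the largest weight by spreading the median's probability over nearby ranks.

**Definition 4 (Window Mechanism).** For $s\in(0,1)$, the *window mechanism* $W_s$ draws a number $U$ as follows.

- With probability $\lambda=\frac s{2-s}$, it draws $U$ uniformly from $(0,1]$.
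- Otherwise, it draws $U$ uniformly from the window $\big[\frac12-\frac s{1+s},\ \frac12+\frac s{1+s}\big]$.

It then places the facility at the $\lceil nU\rceil$th smallest report. We let $W_0$ be the median mechanism.

**Theorem 1.** *If $s=\sqrt{1-1/\sigma}$, then no agent whose cost is $\sigma$-single-peaked at their location can gain by misreporting to $W_s$. In particular, $W_s$ is strategyproof for every $q$ with $\sigma_q\le\sigma$.*

*Proof.* For $s=0$, Lemma 2 applies directly. For $s>0$, the density of $U$ is $\lambda$ outside the window, and inside the window it is

$$M=\lambda+(1-\lambda)\frac{1+s}{2s}=\frac1{s(2-s)}.$$

The weight $p_j$ is the integral of this density over $[\frac{j-1}n,\frac jn]$. The weights are therefore unimodal and lie in $[\lambda/n,M/n]$. As $\lambda/M=s^2=1-1/\sigma$, Lemma 2 applies. ∎

## 5 Approximation Ratio Results

### 5.1 Upper Bound

**Theorem 2.** *The mechanism $W_s$ has distance ratio at most $2/(2-s)$. Moreover, for every $n$ and $q$, with $s=\sqrt{1-1/\sigma_q}$,*

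$$A_n(q)\le r_q\Big(1+\min\Big\{\frac s{2-s},\ ns^2\Big\}\Big).$$

*Proof.* The case $s=0$ is immediate, so let $s>0$. Sort the reports and let $F$ be the distribution function of $U$. The total distance is the sum, over the gaps $[x_j,x_{j+1}]$, of the length of the gap times the number of agents who cross it. At a median, this number is $\min\{j,n-j\}$.

Let $u=j/n$. Since $F(1-u)=1-F(u)$, we may assume $u\le\frac12$. Under $W_s$, the expected number of agents crossing the gap is

$$F(u)(n-j)+(1-F(u))j=n\big(u+(1-2u)F(u)\big).$$

As $1+\lambda=2/(2-s)$, it suffices to show that $(1-2u)F(u)\le\lambda u$.

Outside the window, this follows from $F(u)=\lambda u$. Inside the window, put $d=1-2u$, so that $F(u)=(1-Md)/2$. Then

$$\lambda u-(1-2u)F(u)=\frac{Md^2-(1+\lambda)d+\lambda}2=\frac{(d-s)^2}{2s(2-s)}\ge0.$$

This proves the first statement. Together with Theorem 1, it gives the first term of the minimum.

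The second term matters only if $ns^2\le1$. In that case, select a uniformly random report with probability $ns^2$, and the median otherwise. These weights are unimodal and lie in $[s^2,1]$, so Lemma 2 gives strategyproofness. The gap formula with $F(u)=u$ shows that a uniformly random report has distance ratio at most $2$. The mixture therefore has distance ratio at most $1+ns^2$. ∎

### 5.2 Lower Bounds

We now show that the square root is necessary. The idea is as follows. Consider a mechanism with distance ratio $1+\delta$, and a population concentrated on a short interval over which $q$ varies by $\eta$. Take the length of this interval as the unit.

If the rest of the population is evenly divided, the mechanism must follow the median of three groups that each contain a fraction $\gamma\gg\delta$ of the agents. A group at distance of order $1/\eta$ has preferences over the interval that are not single-peaked. The mechanism could manage this group's incentives by sometimes placing the facility outside the interval. However, it can afford an expected displacement of only about $\delta\gamma/\eta$. When $\delta\ll\sqrt\eta$, the choice $\gamma\approx\sqrt\eta$ makes both $\delta/\gamma$ and $\delta\gamma/\eta$ negligible.

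The incentive constraints then become a system of three inequalities, which the next lemma shows to be infeasible.

**Lemma 3.** *Let $h:\mathbb R\to\mathbb R$ be continuous, with $h(t)\to-\infty$ as $t\to-\infty$ and $h(t_1)>h(t_2)$ for some $t_1<t_2$. Then there are $a<b$ such that, with $m=(2a+b)/3$:*

1. *$h(t)>h(a)$ for all $t\in(a,b]$;*
2. *no random variable $T$ with values in $[a,b]$ satisfies all of*

$$\mathbb E|T-m|\le m-a,\qquad\mathbb E\,h(T)\le h(b),\qquad\mathbb E\,T\ge m.\tag{1}$$

*Proof.* The component of the open set $\{t:h(t)>h(t_2)\}$ that contains $t_1$ is a bounded interval $(a,b^*)$, and $h(a)=h(b^*)=h(t_2)$. Every $b\in(a,b^*)$ has the first property.

Suppose that the second property fails for every such $b$. Let $b$ increase to $b^*$, and take a subsequential limit in distribution of the corresponding random variables. The limit $T$ takes values in $[a,b^*]$ and satisfies (1) with $b=b^*$ and $m=(2a+b^*)/3$.

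The second inequality forces $T\in\{a,b^*\}$ almost surely. The third then gives $\Pr[T=b^*]\ge\frac13$. Since $b^*-m=2(m-a)$, we obtain $\mathbb E|T-m|\ge\frac43(m-a)$. This contradicts the first inequality. ∎

**Theorem 3.** *Let $g:\mathbb R\to[0,1]$ be continuous and not $1$-Lipschitz. There are $\kappa>0$, $\eta_0>0$ and $n_0$, depending only on $g$, such that the following holds. If $0<\eta\le\eta_0$, $0<\ell\le\eta/2$ and $n\ge n_0$, then the scaling function*

$$q(y)=1+\eta\,g\Big(\frac{y-1/2}\ell\Big)$$

*has $r_q\le1+\eta$ and $A_n(q)\ge1+\kappa\min\{n\eta,\sqrt\eta\}$.*

Any non-constant continuous $g:\mathbb R\to[0,1]$ meets the hypothesis after a horizontal compression. The choice $g(t)=\operatorname{med}\{0,-2t,1\}$ and $\ell=\eta/2$ gives three line segments with slopes $0$, $-4$ and $0$. For $\eta=0.01$, this is the function from the introduction.

*Proof.* The bound on $r_q$ is clear. After reflecting $X$ if necessary, there are $t_1<t_2$ with $g(t_1)-g(t_2)>t_2-t_1$. Thus $h(t)=t+g(t)$ satisfies the hypotheses of Lemma 3. Fix the resulting points $a<m<b$, which depend only on $g$. Write $\mu=\min\{n\eta,\sqrt\eta\}$.

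**Claim.** There is $\varepsilon\in(0,1)$ such that, whenever $\eta\le\varepsilon$, $\ell\le\eta/2$ and $n\ge7$, no strategyproof mechanism for $q$ has distance ratio at most $1+\varepsilon\mu$.

The claim implies the theorem. If $n\ge\max\{7,2/\varepsilon\}$ and $\eta\le\varepsilon^2/4$, then $\eta\le\varepsilon\mu/2$, and so

$$A_n(q)\ge\frac{1+\varepsilon\mu}{1+\eta}\ge1+\frac{\varepsilon\mu}4.$$

Suppose the claim is false. Then there is a sequence of parameters $(\eta,\ell,n)$, with $\ell\le\eta/2$ and $n\ge7$, and of strategyproof mechanisms with distance ratio at most $1+\delta$, such that $\eta\to0$ and $\delta/\mu\to0$. We omit the index of the sequence. All limits below are taken along it.

**Step 1 (Rescaling).** Describe a location $y$ by the coordinate $t=(y-\frac12)/\ell$, and divide all distances and costs by $\ell$. Since $\ell\to0$, the interval $[a,b]$ eventually consists of feasible locations. The point $o=-1/\eta$ is also feasible, as it corresponds to $y=\frac12-\ell/\eta\in[0,\frac12)$.

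An agent at $u\in\{a,m\}$ has cost

$$\psi_u(t)=(1+\eta g(t))\,|t-u|.$$

Subtracting a constant does not affect incentives, so we represent the cost of an agent at $o$ by

$$\psi_o(t)=(1+\eta g(t))\,|t+1/\eta|-1/\eta.$$

For $t\ge-1/\eta$, we have $\psi_o(t)=h(t)+\eta tg(t)$. Hence, uniformly on bounded sets,

$$\psi_u(t)\to|t-u|\qquad\text{and}\qquad\psi_o(t)\to h(t).\tag{2}$$

Also, for all $t$ and all $\eta\le1$,

$$|\psi_u(t)|\le2|t-u|\qquad\text{and}\qquad|\psi_o(t)|\le1+2|t|.\tag{3}$$

**Step 2 (The profiles).** Let $k$ be the least integer that is at least $n\sqrt\eta$ and has the same parity as $n$. Put $\gamma=k/n$. Then $\sqrt\eta\le\gamma\le\sqrt\eta+2/n$, so eventually $3k\le n$. Moreover,

$$\frac\delta\gamma\le\frac\delta{\sqrt\eta}\to0\qquad\text{and}\qquad\frac{\delta\gamma}\eta\le\frac\delta{\sqrt\eta}+\frac{2\delta}{n\eta}\to0.\tag{4}$$

Let $B=(n-3k)/2$. Keep $B$ fixed agents at $a$ and $B+k$ fixed agents at $b$. Split the other agents into two groups $G_1$ and $G_2$ of size $k$. Let $T_{u,v}$ be the random facility location when $G_1$ reports $u$ and $G_2$ reports $v$. We drop the profile from the notation for $S$ and $S^*$.

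**Step 3 (Consequences of the distance ratio).** First let $u,v\in[a,b]$, and put $z=\operatorname{med}\{u,v,b\}$. At least $B+2k$ agents lie weakly on each side of $z$, and $n=2B+3k$. Thus $S(t)\ge S(z)+k|t-z|$ for all $t$. As $S^*=S(z)\le n(b-a)$, it follows from (4) that

$$\mathbb E|T_{u,v}-z|\le\frac{\delta S^*}k\le\frac\delta\gamma(b-a)\to0.$$

In particular, in $L^1$,

$$T_{a,a}\to a,\qquad T_{m,a}\to m,\qquad T_{m,b}\to b.\tag{5}$$

Next let $u\in\{a,m\}$ and $v=o$. Write $\bar t$ for the point of $[a,b]$ nearest to $t$. All but $k$ agents lie in $[a,b]$, so

$$S(t)\ge S(\bar t)+(n-2k)|t-\bar t|\ge S^*+\tfrac n3|t-\bar t|.$$

We also have $S^*\le S(a)\le n(b-a)+k(|a|+1/\eta)$. By (4),

$$\mathbb E\,\operatorname{dist}(T_{u,o},[a,b])\le3\delta\Big(b-a+|a|+\frac\gamma\eta\Big)\to0.\tag{6}$$

By (6), we can pass to a subsequence along which $T_{a,o}\to T'$ and $T_{m,o}\to T$ in distribution, where $T'$ and $T$ take values in $[a,b]$.

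Each of the five sequences in (5) and (6) is the sum of a uniformly bounded sequence and a sequence tending to $0$ in $L^1$. Each is therefore uniformly integrable. Together with (2) and (3), this lets us pass to the limit in the expectations of $\psi_a$, $\psi_m$ and $\psi_o$.

**Step 4 (Consequences of strategyproofness).** We apply Lemma 1 four times.

- Suppose $G_1$ is at $a$ and $G_2$ is at $o$. Since $G_2$ could report $a$, we have $\mathbb E\psi_o(T_{a,o})\le\mathbb E\psi_o(T_{a,a})$. In the limit, $\mathbb E\,h(T')\le h(a)$. By the first part of Lemma 3, $T'=a$ almost surely.
- Suppose $G_1$ is at $m$ and $G_2$ is at $o$. Since $G_1$ could report $a$, we have $\mathbb E\psi_m(T_{m,o})\le\mathbb E\psi_m(T_{a,o})$. In the limit, $\mathbb E|T-m|\le\mathbb E|T'-m|=m-a$.
- At the same profile, $G_2$ could report $b$, so $\mathbb E\psi_o(T_{m,o})\le\mathbb E\psi_o(T_{m,b})$. In the limit, $\mathbb E\,h(T)\le h(b)$.
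- Suppose $G_1$ is at $m$ and $G_2$ is at $a$. Since $G_2$ could report $o$, we have $\mathbb E\psi_a(T_{m,a})\le\mathbb E\psi_a(T_{m,o})$. In the limit, $m-a\le\mathbb E|T-a|=\mathbb E\,T-a$.

Thus $T$ satisfies (1), contradicting Lemma 3. This proves the claim. ∎

For large $r$, a different obstacle dominates: a single agent cannot have much effect on the expected scaling factor. The next theorem extends the lower bound $r$ of [10] from phantom mechanisms to all strategyproof mechanisms, as $n\to\infty$.

**Theorem 4.** *For every $r\ge1$, we have $\liminf_{n\to\infty}R_n(r)\ge r$. Scaling functions with two line segments suffice.*

*Proof.* Let $n\ge2$, $J=\lceil2\log_2n\rceil$ and $d=2^{-J}$. Define

$$q(y)=\max\{1,\ r-(r-1)y/d\}.$$

It suffices to consider a strategyproof mechanism whose total cost ratio $\alpha$ is at most $r$. Let $Y_x$ be its output when agent 1 reports $x$ and all others report $0$. Put

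$$Q(x)=\mathbb E\,q(Y_x)\qquad\text{and}\qquad V(x)=\mathbb E[q(Y_x)Y_x].$$

Each agent at $0$ pays $V(x)$, while a facility at $0$ has total cost $rx$. Hence $V(x)\le\varepsilon x$, where $\varepsilon=r^2/(n-1)$.

If agent 1 is at $x$ and reports $x'$, their expected cost differs from $xQ(x')$ by at most $V(x')$. For $x\le\frac12$, strategyproofness against the report $2x$ gives $xQ(x)-\varepsilon x\le xQ(2x)+2\varepsilon x$. That is,

$$Q(2x)\ge Q(x)-3\varepsilon.$$

As $q\ge1$, we have $\mathbb E\,Y_d\le\varepsilon d$, and so $Q(d)\ge r-(r-1)\varepsilon$. Doubling $J$ times yields $Q(1)\ge r-(r-1+3J)\varepsilon$.

When agent 1 is at $1$, this agent alone pays at least $Q(1)-\varepsilon$. A facility at $d$ has total cost at most $1+nd\le1+1/n$. Therefore

$$\alpha\ge\frac{r-(r+3J)\varepsilon}{1+1/n},$$

and the right-hand side tends to $r$. ∎

### 5.3 The Optimal Ratio

Combining the bounds gives our main result.

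**Theorem 5.** *There are absolute constants $\kappa>0$ and $n_0$ such that the following hold.*

1. *For all $0\le\eta\le1$ and $n\ge n_0$,*
$$1+\kappa\min\{n\eta,\sqrt\eta\}\le R_n(1+\eta)\le1+3\min\{n\eta,\sqrt\eta\}.$$
2. *For all $r\ge1$,*
$$\max\{r,\ 1+\kappa\sqrt{r-1}\}\le R(r)\le\frac{2r}{2-\sqrt{1-1/r}}.$$

*In particular, $R(r)=1+\Theta(\sqrt{r^2-1})$, and $R(r)>r$ for all $r>1$ sufficiently close to $1$.*

*Proof.* For the first part, write $\mu=\min\{n\eta,\sqrt\eta\}$, so that $\eta\le\mu\le1$. If $r_q\le1+\eta$, the parameter in Theorem 2 satisfies $s^2\le\eta$. Thus $R_n(1+\eta)\le(1+\eta)(1+\mu)\le1+3\mu$.

For $\eta\le\eta_0$, the lower bound is Theorem 3 with $g(t)=\operatorname{med}\{0,-2t,1\}$. Since $R_n$ is nondecreasing and $\mu\le1$, it extends to $\eta_0<\eta\le1$ after we decrease $\kappa$. We may assume $\kappa\le1$.

In the second part, the upper bound follows from Theorem 2, and $R(r)\ge r$ follows from Theorem 4. For $r\le2$, the bound $1+\kappa\sqrt{r-1}$ follows from the first part by taking $n$ large. For $r>2$, it follows from $R(r)\ge r$.

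Finally, $2/(2-s)\le1+s$ for $s\in[0,1]$, so

$$R(r)-1\le r-1+\sqrt{r(r-1)}\le2\sqrt{r^2-1}.$$

The two lower bounds give the matching order, because $\sqrt{r^2-1}\le(r-1)+\sqrt{2(r-1)}$. ∎

The same law holds when the agents are affected differently by the choice of site.

**Corollary 1.** *Suppose each agent has a private continuous scaling function $q_i:X\to[1,r]$, and mechanisms may ask for both $x_i$ and $q_i$. In the worst case over $n$, the optimal strategyproof ratio for the total cost $\sum_iq_i(y)|y-x_i|$ is $1+\Theta(\sqrt{r^2-1})$.*

*Proof.* Every cost function is $r$-single-peaked, and the total cost lies between $S$ and $rS$. Theorems 1 and 2 give the upper bound. For the lower bound, restrict a mechanism to the profiles in which all agents report the same scaling function, and apply Theorem 5. ∎

### 5.4 Mechanisms That Do Not Know the Scaling Function

Call a mechanism *$r$-oblivious* if it does not depend on $q$ and is strategyproof for every $q$ with $r_q\le r$. The window mechanism with $s=\sqrt{1-1/r}$ is $r$-oblivious and always selects a reported location. We show that its guarantee is the best possible for mechanisms with these two properties.

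**Theorem 6.** *Let $r>1$. Suppose that, for infinitely many $n$, some $r$-oblivious mechanism has total cost ratio at most $\alpha$ for every $q$ with $r_q\le r$. Then $\alpha\ge2r/(2-s)$, where*

1. *$s=\sqrt{(r-1)/(r+1)}$ in general;*
2. *$s=\sqrt{(r-1)/r}$ if these mechanisms always select a reported location.*

*Proof.* Write $\alpha=r(1+\lambda)$, and fix one of the mechanisms $f$ with $n\ge3$. Constants in $O(\cdot)$ may depend on $n$, $r$ and $\alpha$.

We first show that $f$ has distance ratio at most $1+\lambda$. Fix $\mathbf x$ and a point $z$ that is not an atom of $f(\mathbf x)$. Apply the guarantee to $q(y)=\min\{r,1+|y-z|/\theta\}$ and let $\theta\to0$. This gives $r\,\mathbb E\,S(f(\mathbf x),\mathbf x)\le\alpha S(z,\mathbf x)$. Now let $z$ tend to a median.

Next, suppose one agent is at $x>0$ and all others are in $[0,2\theta x]$, where $0<\theta<\frac12$. Then $S(y)\ge x+(n-2)y-O(\theta x)$ and $S^*\le x+O(\theta x)$. The facility location $Y$ therefore satisfies

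$$\mathbb E\,Y\le(p+O(\theta))\,x,\qquad\text{where }p=\frac\lambda{n-2}.\tag{7}$$

Fix an integer $0<j<n/2$ and put $k=n-2j$. In both cases we will prove that

$$1\le\frac{2\lambda j}k+\frac{kp}{s^2}+O(\theta).\tag{8}$$

**Case 1** (general mechanisms). Let $\mathbf x^i$ have agents $1,\dots,i$ at $\theta$ and all others at $0$. Put $\chi(y)=\min\{y/\theta,1\}$ and $F_i=\mathbb E\,\chi(f(\mathbf x^i))$. Consider the scaling functions

$$q_+=1+(r-1)\chi\qquad\text{and}\qquad q_-=r-(r-1)\chi.$$

Starting from $\mathbf x^i$, move agent $i+1$ to $1$, and let $Y$ be the resulting facility location. This agent's truthful costs under $q_+$ and $q_-$ sum to $(r+1)(1-\mathbb E\,Y)$.

Under $q_+$, reporting $0$ costs the agent at most $1+(r-1)F_i$. Under $q_-$, reporting $\theta$ costs at most $r-(r-1)F_{i+1}$. Adding the two incentive constraints and using (7) gives

$$F_{i+1}-F_i\le\frac{r+1}{r-1}\,\mathbb E\,Y\le\frac p{s^2}+O(\theta).$$

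On the other hand, $S(y,\mathbf x^j)\ge\theta(j+k\chi(y))$ and $S^*(\mathbf x^j)=\theta j$, so $F_j\le\lambda j/k$. Similarly, $1-F_{n-j}\le\lambda j/k$. Summing the $k$ increments from $F_j$ to $F_{n-j}$ proves (8).

**Case 2** (the facility is at a reported location). Let $b=\theta^k$. Let $\mathbf z^0$ have $j$ agents at $0$, $k$ agents at $b$ and $j$ agents at $2b$. For $i=1,\dots,k$, obtain $\mathbf z^i$ from $\mathbf z^{i-1}$ by moving one agent from $b$ to $o_i=\theta^{k-i}$. Put $P_i=\Pr[f(\mathbf z^i)=b]$. Nobody reports $b$ in $\mathbf z^k$, so $P_k=0$.

Choose $q$ with values in $[1,r]$ such that $q(b)=1$ and $q=r$ outside $(0,2b)$. In $\mathbf z^i$, all agents other than the one at $o_i$ lie in $[0,2\theta o_i]$. With $Y=f(\mathbf z^i)$, inequality (7) shows that this agent's truthful cost is at least

$$o_i\,\mathbb E\,q(Y)-r\,\mathbb E\,Y\ge o_i\big(r-(r-1)P_i-rp-O(\theta)\big).$$

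Reporting $b$ would cost at most $o_i(r-(r-1)P_{i-1})$. Hence $P_{i-1}-P_i\le p/s^2+O(\theta)$, and so $P_0\le kp/s^2+O(\theta)$.

At $\mathbf z^0$, the location $b$ has total distance $2jb$, while both other reported locations have total distance $(2j+k)b$. Thus $1-P_0\le2\lambda j/k$, which proves (8).

To finish, let $\theta\to0$ in (8) to obtain

$$1\le\lambda\Big(\frac{n-k}k+\frac k{(n-2)s^2}\Big).$$

Now let $n\to\infty$, choosing $j$ so that $k/n\to s$. This gives $\lambda\ge s/(2-s)$, and hence $\alpha\ge2r/(2-s)$. ∎

The two bounds in Theorem 6 differ by at most $2r\big(1-\sqrt{r/(r+1)}\big)\le1$. For large populations, the window mechanism is therefore within an additive $1$ of every $r$-oblivious mechanism.

## 6 Discussion

We have determined, up to constant factors, the worst-case excess total cost that strategyproofness imposes in facility location with continuous scaling functions. With randomization, this loss vanishes as the scaling function approaches a constant, uniformly in the number of agents. It vanishes only at a square-root rate, and knowing the scaling function does not improve that rate.

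The exact value of $R(r)$ remains open. Near $r=1$, our upper bound is $1+(\frac12+o(1))\sqrt{r-1}$, while the constant in Theorem 3 comes from a compactness argument and is not explicit. For large $r$, oblivious mechanisms have optimal ratio $2r-\Theta(1)$, but for mechanisms that know $q$ our bounds leave the range between $r$ and $2r$.

We have not determined the optimal ratio for maximum cost. The window mechanism stays between the extreme reports, so it achieves the ratio $2r_q$ of the phantom mechanisms in [10] while being strategyproof for general $q$. It is open whether a mechanism that knows $q$ can do substantially better in this model. Another question is whether the square-root rate persists in higher dimensions.
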